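# Identifying an unknown multiplicative censoring law from selection bias: analytic weights, a smooth counterexample and exact rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Xu, Li and Wang (2015) estimate a density on $[0,1]$ from data that are biased by a known weight and multiplied by a uniform variable. We study this model when the law of the multiplier is unknown and both selected and unselected units are observed, with their labels. If the weight is real-analytic on $(0,1]$ with non-vanishing derivative, the data identify every latent law on $(0,1]$ together with every censoring law. Analyticity cannot be replaced by smoothness: we construct a $C^\infty$ weight with positive derivative for which identification fails. For the analytic weights we also find the exact minimax rate in $L^p$ over sufficiently large balls of $B^s_{r,q}$, for $1\le p\le2\le r$ and densities supported away from zero. It is $(\ln\ln n/\ln n)^s$ when the censoring law satisfies only a tightness condition, and $(\ln n)^{-2s}$ when the censoring density ranges over a small bounded-variation neighbourhood of the uniform one.

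**MSC:** 62G07; 62G20; 44A10; 31A05

**Keywords:** multiplicative censoring; biased sampling; identifiability; minimax rate

## 1 Introduction and preliminary

### 1.1 Introduction

Let $X$ have density $f_X$ on $[0,1]$, and let $\omega$ be a known weight. In the bias and multiplicative censoring model of Abbaszadeh, Chesneau and Doosti [1], one observes independent copies of

$$Z=UY,\qquad f_Y=\omega f_X/\theta,\qquad \theta=E\omega(X), \tag{1.1}$$

where $U$ is uniform on $[0,1]$ and independent of $Y$. The case $\omega\equiv1$ goes back to Vardi [2]. Hu *et al.* [3] bounded the $L^p$ risk of wavelet estimators over balls of $B^s_{r,q}$. For $r\ge p$ their bound is of order $n^{-sp/(2s+3)}$.

These results use the exact law of $U$, and they treat the bias as a second distortion to be removed. We ask whether the bias can replace the knowledge of that law. The law of a product does not determine its factors, so the biased sample must be compared with something. We suppose that all units are measured and that we record which ones were selected:

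$$Z_i=U_iX_i,\qquad S_i\in\{0,1\},\qquad P(S_i=1\mid X_i,U_i)=\omega(X_i),\qquad i=1,\dots,n. \tag{1.2}$$

Only the i.i.d. pairs $(Z_i,S_i)$ are observed. The selected units follow (1.1), except that the law of $U$ is now unknown. Our identification theorem also has a version for two separate samples, one biased and one unbiased.

Deconvolution with an unknown error law usually relies on a sample of pure errors; see [4], and [5, 6] for multiplicative errors. Another route is a second measurement of each unit [7–9]. Schennach and Hu [10] and Gassiat, Le Corff and Lehéricy [11] use a second coordinate with its own independent additive error, a structure that the indicator $S_i$ does not have. Bahmani and Romberg [12] recover a finite-dimensional signal and a blur from many random masks. To our knowledge, identification of arbitrary laws from a single general weight has not been established.

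We prove it for latent laws on $(0,1]$ and real-analytic weights with non-vanishing derivative (Theorem 2.1). We then show that it fails for a $C^\infty$ weight with positive derivative (Theorem 2.2). Finally, for the analytic weights, $p\le2\le r$ and densities supported away from zero, we determine the minimax rate over two classes of censoring laws (Theorem 2.3).

We eliminate the censoring law by the cross-relation used in blind channel identification [13]. The main new step, Lemma 3.2, shows that the cross-relation for an analytic weight controls the Wronskian that underlies Kotlarski's lemma. The contrast between Theorems 2.1 and 2.2 resembles the one between analytic and smooth weighted Radon transforms [14, 15]. Our counterexample uses products of oscillations in the manner of Nash [16].

Section 1.2 collects notation and classical facts. The results are stated in Section 2, the lemmas are in Section 3, and the theorems are proved in Section 4.

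### 1.2 Some preparations

We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also $B\lesssim A$. Positive constants $c,C$ may change from line to line. Let $\mathbb H=\{\operatorname{Re}z>0\}$. A complex measure $\mu$ has total variation $\|\mu\|$ and Laplace transform $\mathcal L\mu(z)=\int e^{-zx}\,d\mu(x)$.

Put $W(x)=\omega(e^{-x})$. If $\mu$ and $g$ are the laws of $-\ln X$ and $-\ln U$, then knowing the law of $(Z,S)$ is the same as knowing $\mu*g$ and $(W\mu)*g$. For two complex measures $\mu,\nu$ on $[0,\infty)$ we always write

$$F=\mathcal L\mu,\quad G=\mathcal L\nu,\quad B=\mathcal L(W\mu)\,G-F\,\mathcal L(W\nu),\quad \Omega=FG'-F'G. \tag{1.3}$$

**Theorem 1.1** ([17], Theorems 3.2.12 and 3.2.13) *Let $u_n$ be subharmonic in a plane domain and locally uniformly bounded above. Either $u_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function. If $u_n\to u$ in $L^1_{\rm loc}$ with $u$ subharmonic, then $\nabla u_n\to\nabla u$ in $L^1_{\rm loc}$, and $\limsup_n\sup_K(u_n-f)\le\sup_K(u-f)$ for compact $K$ and continuous $f$.*

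**Theorem 1.2** ([18], Section 11.3) *If $F$ is entire, $F(0)=1$ and $R>0$, there is $\varrho\in[R,2R]$ such that $\min_{|z|=\varrho}\ln|F|\ge-C\max_{|z|\le4eR}\ln|F|$, with an absolute constant $C$.*

**Theorem 1.3** ([19], Theorem 1.4.2) *Let $I$ be a compact interval inside a bounded open interval $J$. There are $\chi_k\in C_c^\infty(J)$ with $0\le\chi_k\le1$, $\chi_k=1$ on $I$, and $|\chi_k^{(j)}|\le(Ck)^j$ for $j\le k$, where $C$ does not depend on $k$.*

By the Leibniz rule and Cauchy's estimates, $\varphi\chi_k$ obeys derivative bounds of the same form when $\varphi$ is holomorphic and bounded on a fixed complex neighbourhood of $\bar J$.

We also use three standard facts about Besov spaces, for functions supported in a fixed compact interval [20]. Smooth changes of variable and smooth multipliers are bounded on $B^s_{r,q}$. For $r\ge2$ and $T\ge1$,

$$\int_{|\xi|>T}|\mathcal Lf(i\xi)|^2\,d\xi\lesssim T^{-2s}\|f\|^2_{B^s_{r,q}}. \tag{1.4}$$

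Finally, if $\|f^{(j)}\|_\infty\lesssim T^j$ for $0\le j\le\lfloor s\rfloor+1$, then $\|f\|_{B^s_{r,q}}\lesssim T^s$.

## 2 Main results

We use two assumptions.

(A1) $X$ takes values in $(0,1]$, $U$ takes values in $(0,\infty)$, and they are independent.

(A2) The known weight $\omega:(0,1]\to(0,1]$ is real-analytic, also at the point $1$, and $\omega'$ has no zero in $(0,1]$.

**Theorem 2.1** *Assume* (A1) *and* (A2).

(i) *The law of $(Z,S)$ determines the law of $X$ and the law of $U$.*

(ii) *Among models in which $1$ belongs to the support of $X$, both laws are already determined by the law of $Z$ and its conditional law given $S=1$.*

**Remark 2.1** Neither law needs a density, $U$ needs no moments, and the Mellin transforms may have zeros. Part (ii) covers two separate samples with $\theta$ unknown. For $\omega(x)=x$, the relation $B=0$ is an elementary recursion for moments. For $\omega$ affine in $\ln x$ it is Kotlarski's identity [7, 8]. Theorem 2.1 also applies to weights such as $1-e^{-x}$ and the logistic and probit functions of $x$.

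**Remark 2.2** Some restriction on the upper tail of $X$ is needed. Let $\ell$ be the standard lognormal density and $\omega(x)=x/(1+x)$. The Mellin transforms of $\ell$ and of Heyde's density $\tilde\ell(x)=\ell(x)(1+\sin(2\pi\ln x))$ [21] have a $1$-periodic ratio. It follows that the densities proportional to $(1+x)\ell$ and $(1+x)\tilde\ell$ can be exchanged between $X$ and $U$ without changing the law of $(Z,S)$.

**Theorem 2.2** *Let $m\ge1$ be an integer. There are a weight $\omega\in C^\infty[0,1]$, with $0<\omega<1$ and $\omega'>0$ on $[0,1]$, and two different densities $f_1,f_2\in C^m(\mathbb R)$ with support $[0,1]$, such that*

$$(f_X,f_U)=(f_1,f_2)\qquad\text{and}\qquad(f_X,f_U)=(f_2,f_1)$$

*give the same law of $(Z,S)$.*

**Remark 2.3** This weight satisfies the condition imposed in [3], and $f_1,f_2\in B^s_{r,q}$ for $s<m$. So, for this weight and an unknown censoring law, no estimator is consistent on a sufficiently large Besov ball.

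We turn to rates. Fix $L>0$, and let $\mathcal F$ be the set of densities supported in $[e^{-L},1]$ with $\|f_X\|_{B^s_{r,q}}\le H$. We consider two classes of censoring laws:

- $\mathcal U_*$ consists of all laws with $P(|\ln U|\le1)\ge3/4$.
- $\mathcal U_v$ consists of all laws on $(0,1)$ with a density whose variation on $(0,1)$ is at most $v$.

Thus $\mathcal U_0$ contains only the uniform law. For two laws of $(Z,S)$ put

$$d(P,Q)^2=\sum_{j=0}^1\int_{\mathbb R}\big|E_P(S^jZ^{i\xi})-E_Q(S^jZ^{i\xi})\big|^2\frac{d\xi}{1+\xi^2}.$$

Given one of the classes $\mathcal U$, choose a pair in $\mathcal F\times\mathcal U$ whose law of $(Z,S)$ minimizes the distance $d$ to the empirical law, up to $1/n$. The choice can be made measurably from a countable $d$-dense set. Let $\hat f_n$ be the first component of this pair.

**Theorem 2.3** *Assume* (A1) *and* (A2). *Let $s>0$, $1\le p\le2\le r\le\infty$, $1\le q\le\infty$, $0<v\le1/4$, and let $H$ be large enough in terms of $s,r,q,L$. Then, as $n\to\infty$,*

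$$\inf_{\tilde f}\sup_{\mathcal F\times\mathcal U_*}E\|\tilde f-f_X\|_p^p\sim\Big(\frac{\ln\ln n}{\ln n}\Big)^{sp}, \tag{2.1}$$

$$\inf_{\tilde f}\sup_{\mathcal F\times\mathcal U_v}E\|\tilde f-f_X\|_p^p\sim(\ln n)^{-2sp}. \tag{2.2}$$

*The infima are over all estimators in model* (1.2), *and $\hat f_n$ attains the rate in each case.*

**Remark 2.4** If a law in $\mathcal U_v$ is known, then (4.5) below and a spectral cut-off give the risk $n^{-sp/(2s+3)}$ of [3]. By (2.2), every polynomial rate is lost as soon as uniformity is uncertain, however small $v>0$ is. The exponent $2s$ comes from the constraint $U\le1$. It makes the ratio of two transforms from $\mathcal U_v$ bounded and holomorphic in $\mathbb H$, which links frequencies up to order $(\ln n)^2$.

**Remark 2.5** The lower bound in (2.1) holds for one known lognormal $U$. So, in the worst case over $\mathcal U_*$, not knowing the censoring law costs nothing in rate. The same rate occurs in other deconvolution problems with compact support [11, 22]. We make no claim about adaptation to $s$, or about $p>2$ or $r<2$.

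## 3 Lemmas

The first lemma is a form of the Ahlfors–Heins theorem [23]. We include the short proof.

**Lemma 3.1** *Let $u\le0$ be subharmonic in $\mathbb H$, with $u\not\equiv-\infty$. There is $b\ge0$ such that $t^{-1}u(tz)\to-b\operatorname{Re}z$ in $L^1_{\rm loc}(\mathbb H)$ as $t\to\infty$.*

*Proof* Put $b=\inf_{\mathbb H}(-u/\operatorname{Re}z)$ and $u_t(z)=t^{-1}u(tz)+b\operatorname{Re}z\le0$. Suppose that $u_t\not\to0$. By Theorem 1.1 and the strong maximum principle, $u_t\le-c$ on $\{|z-2|\le1\}$ along a sequence $t\to\infty$. Outside this disc, the maximum principle gives

$$u_t(z)\le-c'\ln\Big|\frac{z+\sqrt3}{z-\sqrt3}\Big|.$$

Letting $t\to\infty$ in $u_1(z)=tu_t(z/t)$ yields $u_1\le-c''\operatorname{Re}z$. This contradicts the definition of $b$. □

**Lemma 3.2** *Assume* (A2). *For every $A>0$ there is $K$ with the following property. Let $\mu,\nu$ be complex measures on $[0,\infty)$ with $\|\mu\|,\|\nu\|\le1$, and let $R\ge K$. If*

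$$|B(z)|\le e^{-KR}\qquad(z\in\mathbb H,\ |z|\le KR), \tag{3.1}$$

*then $|\Omega(z)|\le e^{-AR}$ for $|z-R|\le R/2$.*

*Proof* Suppose that the statement fails for some $A$. For each $K=n$, take a counterexample $\mu_n,\nu_n,R_n$. We shall find points at which $\Omega_n$ is not too small and $B_n/\Omega_n$ has a non-zero limit.

*Step 1. Choice of scale.* The subharmonic functions $R_n^{-1}\ln|\Omega_n(R_nz)|$ are at most $o(1)$ on compact subsets of $\mathbb H$. Each exceeds $-A$ somewhere in $|z-1|\le1/2$. By Theorem 1.1, a subsequence converges in $L^1_{\rm loc}$ to a non-positive subharmonic function. The same holds for $R_n^{-1}\ln|F_n(R_nz)|$ along a further subsequence: if these functions tended to $-\infty$, Cauchy's estimates would force the former ones to do so.

Apply Lemma 3.1 to both limits. If $t_n\to\infty$ slowly enough, with $t_n^2\le n$, then $\Lambda_n=t_nR_n$ satisfies

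$$\phi_n(z):=\frac{\ln|F_n(\Lambda_nz)|}{\Lambda_n}+a\operatorname{Re}z\to0,\qquad \psi_n(z):=\frac{\ln|\Omega_n(\Lambda_nz)|}{\Lambda_n}+b\operatorname{Re}z\to0$$

in $L^1_{\rm loc}(\mathbb H)$, for some $a,b\ge0$. By (3.1),

$$\Lambda_n^{-1}\ln|B_n(\Lambda_nz)|\to-\infty\quad\text{locally uniformly in }\mathbb H. \tag{3.2}$$

Theorem 1.1 and Cauchy's estimates bound $|F_n(\Lambda_nz)|$ and $|F_n'(\Lambda_nz)|$ by $\exp(\Lambda_n(-a\operatorname{Re}z+o(1)))$ on compact sets. Hence $b\ge a$. Put

$$x_\tau=a+\tau(b-2a)\in[0,b]\quad(0\le\tau\le1),\qquad h(z)=\max_{0\le\tau\le1}(-x_\tau\operatorname{Re}z).$$

*Step 2. Some constants.* Let $D=8b+4$. Choose $r_0\in(0,1)$ such that $W$ is holomorphic near $\{\zeta:\operatorname{dist}(\zeta,[0,D])\le r_0\}$, and let $\mathcal C$ be the boundary of this set. For $\zeta\in\mathcal C$, large $\Xi$ and any complex measure $\gamma$ on $[0,D]$,

$$\Big|\int\frac{d\gamma(x)}{x-\zeta}\Big|\le C\Xi\sup_{|\xi|\le\Xi}|\mathcal L\gamma(i\xi)|+Ce^{-c_0\Xi}\|\gamma\|. \tag{3.3}$$

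To see this, take $\chi_k$ from Theorem 1.3 with $I=[0,D]$ and $J=(-r_0/2,D+r_0/2)$. The Fourier transform of $\chi_k(x)/(x-\zeta)$ is at most $C\min\{1,(Ck/|\xi|)^k\}$. Now use Fourier inversion with $k=\lfloor\Xi/(eC)\rfloor$.

Fix $N$ with $c_0(N-1)>D+3b+3$. Let $Q$ be the rectangle $1/4\le\operatorname{Re}z\le4$, $|\operatorname{Im}z|\le N+1$.

*Step 3. Choice of a point.* By Theorem 1.1, $q_n=(|\nabla\phi_n|+|\nabla\psi_n|)1_Q$ tends to zero in $L^1$. The weak type inequality for the Hardy–Littlewood maximal function gives $\varepsilon_n\to0$ and points $w_n$ with $|w_n-2|<1/2$ such that:

- the mean of $q_n$ over every disc centred at $w_n$ is at most $\varepsilon_n$;
- $|\phi_n(w_n)|+|\psi_n(w_n)|\le\varepsilon_n$.

Put $\lambda_n=\Lambda_nw_n$. For large $n$,

$$F_n(\lambda_n)\ne0,\qquad|\Omega_n(\lambda_n)|\ge2e^{-(3b+1)\Lambda_n}. \tag{3.4}$$

Define $\tilde F_n(z)=F_n(\lambda_n+z)/F_n(\lambda_n)$, define $\tilde\Omega_n$ likewise, and let

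$$E_n(\varrho e^{i\vartheta})=\int_0^\varrho q_n(w_n+te^{i\vartheta}/\Lambda_n)\,dt.$$

If $\lambda_n+z\in\Lambda_nQ$, integration along the segment $[0,z]$ gives

$$\big|\ln|\tilde F_n(\zeta)e^{a\zeta}|\big|+\big|\ln|\tilde\Omega_n(\zeta)e^{b\zeta}|\big|\le E_n(z)\qquad(\zeta\in[0,z]). \tag{3.5}$$

Polar coordinates and a decomposition into dyadic annuli give $\int_0^{2\pi}E_n(\varrho e^{i\vartheta})\,d\vartheta\le C\varepsilon_n\varrho$. With $\delta_n=\varepsilon_n^{1/3}$, it follows that

$$\text{the mean of }E_n\text{ over the disc of centre }z\text{ and radius }\delta_n|z|\text{ is at most }C\delta_n|z|. \tag{3.6}$$

Let $Q_n=\{|\operatorname{Re}z|\le\Lambda_n,\ |\operatorname{Im}z|\le N\Lambda_n\}$. For large $n$ and $z\in Q_n$, the disc in (3.6), shifted by $\lambda_n$, lies in $\Lambda_nQ$. By the sub-mean inequality, $|\tilde F_ne^{az}|$ and $|\tilde\Omega_ne^{bz}|$ are at most $e^{C\delta_n|z|}$ on $Q_n$. Both functions equal $1$ at the origin. Montel's and Liouville's theorems show that both tend to $1$ locally uniformly in $\mathbb C$.

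*Step 4. A normalized measure.* Put

$$\gamma_n=e^{-\lambda_nx}\,\frac{F_n(\lambda_n)\nu_n-G_n(\lambda_n)\mu_n}{\Omega_n(\lambda_n)}.$$

Since $(G_n/F_n)'=\Omega_n/F_n^2$,

$$\int W\,d\gamma_n=-\frac{B_n(\lambda_n)}{\Omega_n(\lambda_n)},\qquad \mathcal L\gamma_n(z)=\tilde F_n(z)\int_0^z\frac{\tilde\Omega_n}{\tilde F_n^2}. \tag{3.7}$$

The second formula holds whenever $[0,z]$ avoids the zeros of $\tilde F_n$. By (3.5), $|\mathcal L\gamma_n(z)|\le|z|e^{h(z)+4E_n(z)}$ for almost every $z$ with $\lambda_n+z\in\Lambda_nQ$. The sub-mean inequality for $\ln|\mathcal L\gamma_n|$ and (3.6) then give $|\mathcal L\gamma_n(z)|\le2|z|e^{h(z)+C\delta_n|z|}$ on $Q_n$.

For $z\in Q_n$, (3.4) shows that $\|e^{-zx}\gamma_n\|\le e^{(3b+1)\Lambda_n}$. The part of this measure on $(D,\infty)$ has norm at most $e^{-(b+1)\Lambda_n}$. Let $\gamma_n^D$ be the restriction of $\gamma_n$ to $[0,D]$, and put $\Gamma_n=\mathcal L\gamma_n^D$. We obtain

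$$|\Gamma_n(z)|\le(1+2|z|)e^{h(z)+C\delta_n|z|}\ \text{ on }Q_n,\qquad \Gamma_n(z)\to z\int_0^1e^{-x_\tau z}\,d\tau\ \text{ for each }z. \tag{3.8}$$

*Step 5. The integral of $W$.* For $\zeta\in\mathcal C$, choose $|\eta|=1$ with $\operatorname{Re}(\eta(x-\zeta))\ge r_0$ for all $x\in[0,D]$. Then

$$\int\frac{d\gamma_n^D(x)}{x-\zeta}=\int_0^{\Lambda_n\eta}e^{z\zeta}\Gamma_n(z)\,dz+e^{\Lambda_n\eta\zeta}\int\frac{e^{-\Lambda_n\eta x}}{x-\zeta}\,d\gamma_n^D(x).$$

On the ray through $\eta$ we have $|e^{z\zeta}|e^{h(z)}\le e^{-r_0|z|}$. By (3.8), the first term is bounded uniformly in $\zeta$ and tends to $\int_0^1(x_\tau-\zeta)^{-2}d\tau$. By (3.3) with $\Xi=(N-1)\Lambda_n$, the second term is at most

$$C\Lambda_n^2e^{-(r_0-o(1))\Lambda_n}+Ce^{(D+3b+2-c_0(N-1))\Lambda_n}\to0.$$

Cauchy's formula on $\mathcal C$ and (3.7) now give

$$\frac{B_n(\lambda_n)}{\Omega_n(\lambda_n)}=-\int W\,d\gamma_n^D+o(1)\longrightarrow\int_0^1W'(x_\tau)\,d\tau.$$

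The limit is not zero, because $W'$ has a constant strict sign. This contradicts (3.2) and (3.4). □

**Lemma 3.3** *Assume* (A2) *and fix $L$. There is $K$ with the following property. Let $\mu,\nu$ be complex measures on $[0,L]$ of norm at most $1$. Suppose that $R\ge K$, $|F(0)|\ge e^{-R}$ and* (3.1) *holds. Then there are $\varrho\in[R,2R]$ and $c_*\in\mathbb C$ such that*

$$|F|\ge e^{-(K-1)R}\ \text{ and }\ |G/F-c_*|\le e^{-R}\ \text{ on }|z|=\varrho,\qquad |G-c_*F|\le e^{-R}\ \text{ on }|z|\le\varrho.$$

*Proof* Since $|F(z)|\le e^{L|z|}$, Theorem 1.2 gives $\varrho\in[R,2R]$ with $|F|\ge e^{-C_1R}$ on $|z|=\varrho$, where $C_1=C_1(L)$. Also $|\Omega(z)|\le2Le^{2L|z|}$.

Combine Lemma 3.2 with the three circles theorem, using centre $R$ and radii $R/2$, $3R$, $6R$. If $A$ is large enough in terms of $L$, we get $|\Omega|\le e^{-(2C_1+2L+2)R}$ on $|z|\le2R$. Integrating $(G/F)'=\Omega/F^2$ along $|z|=\varrho$ shows that, for large $R$, $G/F$ is within $e^{-(2L+1)R}$ of a constant $c_*$ there. The maximum principle gives the bound on $G-c_*F$. Finally, enlarge $K$ so that $K\ge C_1+1$. □

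The next lemma is used for the lower bound in (2.2).

**Lemma 3.4** *Let $k\ge1$ be an integer, $\Xi>0$ and $T=2000k\Xi$. There is a real measure $\alpha$ on $[0,\infty)$ such that, with an absolute constant $C$,*

$$\|\alpha\|\le C,\qquad|\mathcal L\alpha(i\xi)|+|1-\mathcal L\alpha(i\xi\pm iT)|\le C|\xi/\Xi|^k\quad(\xi\in\mathbb R).$$

*Proof* On $\overline{\mathbb H}$ put

$$\Phi(\zeta)=\Big(\frac{k\zeta}{1+k\zeta}\Big)^k\Big(\frac\zeta{1+\zeta}\Big)^2.$$

Direct estimates give

$$|\Phi|\le\min\Big\{|k\zeta|^k,\frac{|\zeta|^2}{1+|\zeta|^2}\Big\},\qquad|1-\Phi|\le\frac3{|\zeta|},\qquad|\Phi'|\le\frac3{|1+\zeta|^2}.$$

Treating $|\zeta|\le6$ and $|\zeta|\ge6$ separately, we get $|1+\Phi|\ge1/37$.

Let $t=2000$ and $\Psi(\zeta)=\Phi(\zeta-it)\Phi(\zeta+it)$. At least two of the points $\zeta,\zeta\pm it$ have modulus at least $t/2$. Hence $|\Phi+\Psi|\ge1/37-12/t\ge1/50$.

Uniformly in $k$, the function $\Phi/(\Phi+\Psi)-1/2$ is $O((1+|\zeta|)^{-1})$, and its derivative is $O((1+|\zeta|)^{-2})$. By the Paley–Wiener and Plancherel theorems, it is the Laplace transform of a real function $u$ on $[0,\infty)$ with $\|u\|_1\le\|(1+x)u\|_2\le C$. Let $\alpha$ be the dilate of $\frac12\delta_0+u\,dx$ whose transform at $z$ is $\Phi/(\Phi+\Psi)$ evaluated at $z/(k\Xi)$. The stated bounds follow from $|\Phi|\le\min\{1,|k\zeta|^k\}$. □

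The last lemma is used for Theorem 2.2. Let $\mathcal S$ be the space of functions $u$ on $[0,\infty)$ for which $t\mapsto u(-\ln t)$ extends to $C^\infty[0,1]$. Write $\|u\|_{(j)}$ for the $C^j$ norm of this extension. Put

$$\beta(x)=\exp\Big(-\frac1{e^x-1}\Big)\ \text{ for }x>0,\qquad\beta(x)=0\ \text{ for }x\le0.$$

Since $\beta(-\ln t)=e^{-t/(1-t)}$, convolution with $\beta$ maps compactly supported distributions on $[0,\infty)$ into $\mathcal S$. Fix a smooth $\chi$ with $0\le\chi\le1$, $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$.

**Lemma 3.5** *Let $A=\beta^\kappa A_1$, where $\kappa>0$ and $A_1$ is real-analytic on $[0,1]$. For all large $\tau$,*

$$J_\tau=\frac{\beta*\big(\chi(y)A(y)\cos(\tau/y)\big)}{\beta*(\chi\beta)}$$

*belongs to $\mathcal S$, and $\|J_\tau\|_{(j)}=O(\tau^{-k})$ for all $j$ and $k$.*

*Proof* Fix a small $x_0\le1/2$. For $x\ge x_0$ the denominator is bounded below. There the claim follows by repeated integration by parts, using $e^{i\tau/y}=i\tau^{-1}y^2\partial_ye^{i\tau/y}$ and the flatness of $A$ at $0$.

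For $x\le x_0$, the $j$th derivative of the numerator is the real part of $\int_0^x\beta^{(j)}(x-y)A(y)e^{i\tau/y}dy$. In the sector $|\arg y|\le\pi/4$, $0<|y|\le x_0$, the function $A$ is holomorphic and bounded, and $|\beta^{(j)}(y)|\le C_je^{-1/(2|y|)}$. Move the path to the two segments joining $0$, $x(1-i)/2$ and $x$.

On the first segment, $|e^{i\tau/y}|\le e^{-\tau/x}$. On the second, $y=x-u(1+i)$, and the integrand is at most $C_j\exp(-\tau u/x^2-1/(3u))$. So the integral is at most $C_je^{-\sqrt\tau/x}$.

On this range the denominator is $\beta*\beta$. The minimum of $1/y+1/(x-y)$ is $4/x$. So for each $\varepsilon>0$ we have $\beta*\beta\gtrsim e^{-(4+\varepsilon)/x}$ and $|(\beta*\beta)^{(j)}|\lesssim e^{-(4-\varepsilon)/x}$. Hence every derivative of $1/(\beta*\beta)$ is $O(e^{5/x})$. Therefore $|J_\tau^{(j)}(x)|\le C_je^{-(\sqrt\tau-5)/x}$, which completes the proof. □

## 4 Proofs

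*Proof of Theorem 2.1* (i) Let $(\mu,g)$ and $(\nu,\tilde g)$ give the same law of $(Z,S)$. On the imaginary axis,

$$F\,\mathcal Lg=G\,\mathcal L\tilde g,\qquad\mathcal L(W\mu)\,\mathcal Lg=\mathcal L(W\nu)\,\mathcal L\tilde g.$$

Hence $B\,\mathcal Lg=0$ there, and $B$ vanishes on an interval around $0$. Since $B$ is holomorphic in $\mathbb H$ and continuous on its closure, $B\equiv0$.

By Lemma 3.2, $R^{-1}\ln|\Omega(Rz)|\to-\infty$ uniformly on $|z-1|\le1/2$. The function $\Omega(1+\cdot)$ is bounded by $1$ in $\mathbb H$, so Lemma 3.1 forces $\Omega\equiv0$. Thus $G/F$ is constant on the positive axis, and $\mu=\nu$. Finally, $F$ cannot vanish on an interval of the imaginary axis. So $\mathcal Lg=\mathcal L\tilde g$ on a dense subset of that axis, and $g=\tilde g$.

(ii) Let $\theta=\int W\,d\mu$ and $\tilde\theta=\int W\,d\nu$. The first argument above gives $\theta^{-1}\mathcal L(W\mu)/F=\tilde\theta^{-1}\mathcal L(W\nu)/G$ on the positive axis. Both supports contain $0$, so the two sides tend to $W(0)/\theta$ and $W(0)/\tilde\theta$ as $z\to+\infty$. Hence $\theta=\tilde\theta$, and (i) applies. □

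*Proof of Theorem 2.2* In this proof $W$ is to be constructed. Call $W\in\mathcal S$ *admissible* if $\frac d{dt}W(-\ln t)<0$ on $[0,1]$. This condition is open for $\|\cdot\|_{(1)}$. We shall find $\tilde\beta\in\beta+C_c^\infty(0,\infty)$ and $P,\Sigma\in C^m(\mathbb R)$, supported in $[0,31]$, such that

$$\tilde\beta*P>0\ \text{on }(0,\infty),\qquad W:=\frac{\tilde\beta*\Sigma}{\tilde\beta*P}\ \text{is admissible},\qquad\Sigma=W(50+\cdot)\,P. \tag{4.1}$$

This suffices. Put $\mu_1=\tilde\beta*P$ and $\mu_2=\mu_1+\varepsilon P(\cdot-50)$. For small $\varepsilon>0$, both are positive on $(0,\infty)$, and they are not proportional. By (4.1),

$$(W\mu_1)*\mu_2=\tilde\beta*\Sigma*(\tilde\beta+\varepsilon\delta_{50})*P=\mu_1*(W\mu_2).$$

This identity survives affine changes of $W$, and multiplication of both $\mu_j$ by a common exponential. Take $f_j(t)$ proportional to $t^{m+1}\mu_j(-\ln t)$ on $(0,1]$, and $\omega(t)=1/2-cW(-\ln t)$ with $c$ small. These have the stated properties.

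Without cancellation in $P$, (4.1) would force $W(0)=W(50)$. We create the cancellation by oscillations on $[0,1]$. Two further pieces of $P$ then let us prescribe $W$ exactly on $[50,51]$.

*Step 1. A reference weight.* Put $\rho_0=\chi\beta$ and $\sigma_0(y)=2y\rho_0(y)$. By symmetry, $(\beta*\sigma_0)/(\beta*\rho_0)=x$ for $x\le1/2$. At $t=e^{-x}\in[0,1)$, the $t$-derivative of this ratio is the covariance of $2y$ and $-e^y/(1-te^y)^2$ under the density proportional to $\beta(x-y)\rho_0(y)$. This covariance is negative, so the ratio is admissible.

Let

$$I=[9,11]\cup[30,31],\qquad\psi(y)=(y-30)_+^{m+1}\chi(y-30),\qquad\Theta=M(\delta_{10}''+\psi).$$

For functions $\rho,\sigma$ supported in $[0,1]$, consider the following equation for $w\in C^2(I)$:

$$w=\mathcal W(50+\cdot)\ \text{ on }I,\qquad\mathcal W=\frac{\beta*(\sigma+w\Theta)}{\beta*(\rho+\Theta)}. \tag{4.2}$$

For small $M>0$ this is a fixed point equation for a contraction, uniformly when $\beta*\rho$ and $\beta*\sigma$ are close to $\beta*\rho_0$ and $\beta*\sigma_0$ in $\|\cdot\|_{(2)}$. Its solution is smooth and depends in a Lipschitz way on these two functions.

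Let $W_0$ be the function $\mathcal W$ obtained from $(\rho_0,\sigma_0)$. The terms with $\Theta$ vanish for $x\le9$ and are $O(M)$ elsewhere. So we can fix $M$ such that $\beta*(\rho_0+\Theta)>0$ on $(0,\infty]$ and $W_0$ is admissible. Note that $W_0$ is strictly increasing, and analytic on $(31,\infty)$.

*Step 2. Oscillations.* For large $\tau$ define

$$V(50+y)=W_0(50+y)+\tau^{-2}\beta^{1/2}(y)\cos(\tau/y)\qquad(-1\le y\le2),$$

$$\rho_\tau(y)=\rho_0(y)+2\tau^2\chi(y)\beta^{1/2}(y)\big(2y-W_0(50+y)\big)\cos(\tau/y),\qquad\sigma_\tau=V(50+\cdot)\rho_\tau.$$

The oscillating terms are zero for $y\le0$. Since $2\cos^2u=1+\cos2u$, the non-oscillating part of $\sigma_\tau$ is exactly $\sigma_0$. So $\rho_\tau-\rho_0$ and $\sigma_\tau-\sigma_0$ are sums of terms covered by Lemma 3.5, with parameter $\tau$ or $2\tau$ and coefficients $O(\tau^2)$.

Solve (4.2) for $(\rho_\tau,\sigma_\tau)$, and call the results $w$ and $W_\tau$. Put $P_0=\rho_\tau+\Theta$ and $\Sigma_0=\sigma_\tau+w\Theta$. By Lemma 3.5, for large $\tau$,

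$$\beta*P_0>0\ \text{on }(0,\infty],\qquad W_\tau\in\mathcal S,\qquad\|W_\tau-W_0\|_{(1)}=O(\tau^{-2}).$$

*Step 3. Making the weight equal to $V$.* Let $\chi_1$ be smooth, zero near $49$ and equal to $1$ on $[49.5,52]$. For $x\in[49,52]$, solve the linear differential equation

$$M\big\{(w(10)-V(x))\,b''(x-10)-2w'(10)\,b'(x-10)+w''(10)\,b(x-10)\big\}=\chi_1(x)\big(V(x)-W_\tau(x)\big)(\beta*P_0)(x)$$

with zero initial data at $x=49$. The leading coefficient stays away from zero, because $w(10)=W_\tau(60)$ and $W_0(60)>W_0(52)$. The right side is $O(\tau^{-2})$, and its derivative is $O(\tau^{-1})$. Hence $b$ is smooth, $\|b\|_{C^2}=O(\tau^{-2})$ and $\|b\|_{C^3}=O(\tau^{-1})$.

Cut $b$ off smoothly beyond $41.5$, so that it is supported in $[39,42]$, and put $\beta_1=\beta+b$. The convolutions of $b$ with the three pieces of $P_0$, or of $\Sigma_0$, are supported in $[39,43]$, $[49,52]$ and $[69,73]$. None of these meets $50+I$. On $[49.5,51.5]$, the left side of the differential equation equals $b*\Sigma_0-V\,(b*P_0)$. Therefore

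$$\frac{\beta_1*\Sigma_0}{\beta_1*P_0}=V\ \text{ on }[49.5,51.5],\qquad\frac{\beta_1*\Sigma_0}{\beta_1*P_0}=w(\cdot-50)\ \text{ on }50+I. \tag{4.3}$$

One integration by parts shows that the primitives of $\rho_\tau$ and $\sigma_\tau$ are $O(\tau)$. With the bounds on $b$, this shows that $b*P_0$ and $b*\Sigma_0$ are $O(\tau^{-1})$ in $C^1$. We now fix $\tau$ so large that $\beta_1*P_0>0$ on $(0,\infty]$ and the ratio in (4.3) is admissible. Then (4.1) holds, except that $P_0$ and $\Sigma_0$ contain derivatives of a point mass.

*Step 4. Removing the point mass.* Let $K_h$ be a smooth probability density supported in $[-h,h]$. Replace $\delta_{10}''$ by $K_h''(\cdot-10)$ in $\Theta$, and solve (4.2) again. This gives $w_h$ and functions $P_h,\Sigma_h\in C^m(\mathbb R)$.

The contractions have a common constant and converge pointwise as $h\to0$. So $w_h\to w$ in $C^2(I)$, and then in every $C^j(I)$ by (4.2). Also $\beta_1*P_h\to\beta_1*P_0$ and $\beta_1*\Sigma_h\to\beta_1*\Sigma_0$ in every norm $\|\cdot\|_{(j)}$, with equality on $[0,9]$.

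Let $\chi_2$ be smooth, zero near $49.5$ and equal to $1$ on $[50,51.5]$. By (4.3), the function $e_h=\chi_2\{V(\beta_1*P_h)-\beta_1*\Sigma_h\}$ tends to zero in $C^\infty[49.5,51.5]$. On this interval we solve

$$M\{b_h*(w_h\psi)-V\,(b_h*\psi)\}=e_h,\qquad b_h=0\ \text{ on }(-\infty,19.5].$$

Differentiating $m+2$ times gives an equivalent Volterra equation of the second kind with a smooth kernel. The coefficient of $b_h(x-30)$ is $M(m+1)!\,(w_h(30)-V(x))$. It stays away from zero, because $w_h(30)\to W_\tau(80)>\max V$. So there is a smooth solution, which vanishes near $19.5$ and tends to zero in every $C^j$ as $h\to0$.

Cut $b_h$ off between $21$ and $21.5$. This does not affect the equation for $x\le51$. The convolutions of $b_h$ with the other pieces of $P_h$ and $\Sigma_h$ vanish for $x\ge33$, and none of its convolutions reaches $50+I$.

Take $\tilde\beta=\beta_1+b_h$, $P=P_h$ and $\Sigma=\Sigma_h$. Then $W=V$ on $[50,51]$ and $W=w_h(\cdot-50)$ on $50+I$, which is the last condition in (4.1). The other two conditions hold for small $h$ by continuity. □

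*Proof of Theorem 2.3* *Upper bounds.* By Hölder's inequality it suffices to take $p=2$, and we may measure the error in the variable $x=-\ln t\in[0,L]$. Let $(\mu,g)$ be the true pair and $(\nu,\tilde g)$ the selected pair. The squared distance $d^2$ between the empirical and the true law has mean $O(1/n)$. So, outside an event of probability $O(n^{-1/2})$, the laws of the two pairs are at distance at most $n^{-1/4}$. The loss is bounded, so that event is negligible. Put

$$\Delta_j=\mathcal L(W^j\mu)\,\mathcal Lg-\mathcal L(W^j\nu)\,\mathcal L\tilde g\qquad(j=0,1).$$

Then

$$B\,\mathcal Lg=\Delta_1G-\Delta_0\,\mathcal L(W\nu). \tag{4.4}$$

Consider first $\mathcal U_*$. For $|\xi|\le1$ we have $|\mathcal Lg(i\xi)|\ge\frac34\cos1-\frac14>0$. So the $L^2$ norm of $B$ on $[-i,i]$ is $O(n^{-1/4})$. We extrapolate by polynomials, as in [22]. Let $k=\lfloor\ln n/(4\ln\ln n)\rfloor$, so that $k!\le n^{1/4}$. The Taylor polynomial $B_k$ of degree $k-1$ satisfies

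$$|B(z)-B_k(z)|\le2(2L|z|)^ke^{2L|z|}/k!.$$

Thus the $L^2$ norm of $B_k$ on $[-i,i]$ is at most $C^k/k!$. By expansion in Legendre polynomials, its coefficients obey a bound of the same form. It follows that $|B|\le e^{-k}$ on $|z|\le ck$, for a small $c\le1$.

Apply Lemma 3.3 with $R=ck/K$. Since $F(0)=G(0)=1$, it gives $|G-F|(i\xi)\le2e^{-R}$ for $|\xi|\le R$. By Plancherel's theorem and (1.4), the squared error is $O(R^{-2s})$. This is the upper bound in (2.1).

Now consider $\mathcal U_v$. Integration by parts gives $(1+z)\mathcal Lg(z)-1=\int_{(0,1)}(u-u^{1+z})\,df_U(u)$. Hence

$$\tfrac12\le|(1+z)\mathcal Lg(z)|\le\tfrac32\qquad(z\in\overline{\mathbb H}), \tag{4.5}$$

and likewise for $\tilde g$. So $\kappa=\mathcal Lg/\mathcal L\tilde g$ is holomorphic in $\mathbb H$, with $|\kappa|\le3$.

The functions $\Delta_j/(1+z)$ have norm $O(n^{-1/4})$ in the Hardy space $H^2(\mathbb H)$, so they are $O(n^{-1/4}(\operatorname{Re}z)^{-1/2})$. They are also uniformly Lipschitz, because $E|\ln Z|$ is bounded. Comparing $z$ with $z+n^{-1/6}$ gives $|\Delta_j|\lesssim(1+|z|)n^{-1/6}$ on $\overline{\mathbb H}$. By (4.4) and (4.5), for large $n$,

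$$|B|\le n^{-1/7},\qquad|G-\kappa F|\le n^{-1/7}\qquad\big(z\in\overline{\mathbb H},\ |z|\le(\ln n)^3\big). \tag{4.6}$$

Put $R=\ln n/(7K)$, with $K$ from Lemma 3.3. We claim that

$$|G-F|(i\xi)\lesssim e^{-cR^2/(|\xi|+R)}|F(i\xi)|+e^{-R}\qquad(|\xi|\le R^2). \tag{4.7}$$

If $|F(i\xi)|<e^{-R}$, this follows from (4.6). Otherwise apply Lemma 3.3 to $e^{-i\xi x}\mu$ and $e^{-i\xi x}\nu$. Together with (4.6), it gives $c_\xi\in\mathbb C$ and $\varrho\in[R,2R]$ such that

$$|G-c_\xi F|(i\xi)\le e^{-R},\qquad|\kappa-c_\xi|\le2e^{-R}\ \text{ on }\mathbb H\cap\{|z-i\xi|=\varrho\}.$$

In the part of $\mathbb H$ outside this half circle, the harmonic measure of the half circle is $2/\pi$ times the angle subtended by its diameter. At the real point $z_*=|\xi|+4R$, that angle is at least $R/z_*$. The two constants theorem gives $|\kappa(z_*)-c_\xi|\lesssim e^{-cR^2/z_*}$.

The same argument with centre $0$ gives $|\kappa(z_*)-c_0|\lesssim e^{-cR^2/z_*}$. Also $|c_0-1|\le e^{-R}$, because $F(0)=G(0)=1$. Hence $|c_\xi-1|\lesssim e^{-cR^2/z_*}$, which proves (4.7).

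By (1.4) and (4.7), the squared error is at most a constant times

$$R^2e^{-cR}+\sum_{R\le2^j\le2R^2}e^{-cR^2/2^j}2^{-2js}+R^{-4s}\lesssim R^{-4s}.$$

This is the upper bound in (2.2).

*Lower bounds.* In each case we give two models whose laws of $(Z,S)$ are at total variation distance $O(n^{-2})$. By the two-point argument, the minimax risk is then at least a constant times the $p$th power of the $L^1$ distance between their latent densities.

For $\mathcal U_*$, let $g$ be the $N(0,1/4)$ density. Let $f_0$ be a fixed smooth density supported in $(0,L)$ and positive on a compact interval $J$. Place $4k$ disjoint translates of a smooth bump in $J$, each of width $\sim1/k$ and height $k^{-s}$. Let $h$ be their combination with coefficients in $[-1,1]$, subject to the $2k$ linear conditions

$$\int x^lW^jh\,dx=0\qquad(0\le l<k,\ j=0,1).$$

At an extreme point of this polytope, at least $2k$ coefficients equal $\pm1$. For that choice, $\|h\|_1\sim k^{-s}$. For large $k$, the densities $f_0\pm h$ of $-\ln X$ correspond to members of $\mathcal F$. Taylor's formula and $\|g^{(k)}\|_1\le2^k\sqrt{k!}$ give $\|(W^jh)*g\|_1\le C^k/\sqrt{k!}$. This is at most $n^{-2}$ for a suitable $k\sim\ln n/\ln\ln n$, which proves (2.1).

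For $\mathcal U_v$, write $\phi(x)=f_X(e^{-x})$ and $\gamma(x)=f_U(e^{-x})$. The measure $E(S^j;Z\in dt)$ then has density $((W^j\phi)*\gamma)(-\ln t)$.

Let $k=\lceil\ln n\rceil$. Convolve $\chi_{k+2}$ from Theorem 1.3 with a fixed smooth probability density of small support. We obtain $\psi$ with $0\le\psi\le1$, supported in $(0,L)$ and equal to $1$ on a fixed interval. Its derivatives of each fixed order are bounded uniformly in $k$. By (A2),

$$\|(W^j\psi)^{(l)}\|_1\lesssim(Ck)^l\qquad(l\le k+2,\ j=0,1).$$

Take $\alpha$ from Lemma 3.4 with $\Xi=Ak$, so that $T\sim(\ln n)^2$. If the constant $A$ is large, Fourier inversion gives

$$\|\alpha*(W^j\psi)\|_\infty+\|(\alpha-\delta_0)*(W^j\psi\cos Tx)\|_\infty\lesssim\Xi^{-k}(Ck)^{k+2}\le n^{-2}. \tag{4.8}$$

Fix $\varepsilon\in(0,1)$, independent of $n$, with $\varepsilon\|\alpha\|\le v/2$. Define

$$\phi_0=\psi\,\big(1+(1+\varepsilon)T^{-s}\cos Tx\big),\qquad\gamma_0=1_{[0,\infty)},$$

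$$\phi_1=\psi\,\big(1+T^{-s}\cos Tx\big),\qquad\gamma_1=\gamma_0+\varepsilon\,\gamma_0*\alpha.$$

On $(0,\infty)$, the function $\gamma_1$ is at least $1/2$ and has variation at most $v/2$. So for large $n$, after normalization, both pairs belong to $\mathcal F\times\mathcal U_v$. By (4.8),

$$\big|(W^j\phi_1)*\gamma_1-(W^j\phi_0)*\gamma_0\big|(x)\lesssim xn^{-2}\qquad(j=0,1).$$

Integrating against $e^{-x}dx$ shows that the unnormalized laws of $(Z,S)$ differ by $O(n^{-2})$ in total variation. Their masses are bounded below, so the same holds after normalization.

The normalizing constants of $\phi_0$ and $\phi_1$ differ by $O(T^{-s-1})$. Hence the two latent densities are at $L^1$ distance $\sim T^{-s}\sim(\ln n)^{-2s}$. This proves (2.2). □
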